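\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Uniform-Rank Conjecture for Scale-Free $\delta$-Level Coherent
Output Synchronization: Counterexamples, Lower Bounds and a Corrected Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stoorvogel, Saberi and Nojavanzadeh proposed a collaborative adaptive protocol,
with dead-zone radius $\sqrt d$, for observable, right-invertible,
minimum-phase agents under bounded disturbances. For agents of uniform rank
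they state that it achieves every coherence level $\delta>2\sqrt d$ on every
graph, and they conjecture that uniform rank is unnecessary. We disprove both
statements. When the disturbance acts on all states and the basic bi-components
of the graph are single nodes, the worst-case level is at least
$\kappa\sqrt d$. The explicit graph constant $\kappa$ can be exponential in the
number of agents, and the bound is exact for relative degree one. For one agent
model without uniform rank, a bounded disturbance makes the disagreement
unbounded on a path of six agents. We then change the signal in one adaptation
law. The modified protocol has the conjectured property for the whole class of
agents, with bounded gains and inputs and without a precompensator, and its
constant $2$ is optimal.
\end{abstract}

\noindent\textbf{Keywords:} $\delta$-level coherence; collaborative protocols;
dead-zone adaptation; uniform rank

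\section{Introduction}

A protocol for a multi-agent system (MAS) is called scale-free if it is
computed from the agent model alone and works regardless of the size and
topology of the network. Adaptive coupling gains are one way to obtain such
protocols. On directed graphs this was done with relative states in \cite{li},
and with relative outputs and an exchange of observer states in \cite{lv}.
Persistent disturbances make adaptive gains drift, and the classical remedy is
a dead zone \cite{peterson,ilchmann}. Using a dead zone and relative states,
Nojavanzadeh \emph{et al.}\ \cite{state} obtained $\delta$-level coherence: the
weighted disagreement of each agent with its neighbors eventually stays below
$\delta$, however large the matched, bounded disturbance is.

Stoorvogel, Saberi and Nojavanzadeh \cite{ssn} took up the same problem with
relative outputs. Their collaborative protocol combines an adaptive observer
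with an adaptive cheap-control feedback. It is intended for right-invertible,
minimum-phase agents with unmatched disturbances. Theorem~2 of \cite{ssn}
states that it achieves $\delta$-level coherence on every graph if the agents
have uniform rank, that is, if all their infinite zeros have the same order.
The authors conjecture that the same protocol works without uniform rank. Their
Theorem~3 reduces the general case to Theorem~2 by a precompensator. We know of
no later work on the conjecture.

In this paper we settle the conjecture. With $\sqrt d$ denoting the radius of
the dead zone, our three contributions are as follows.
\begin{enumerate}
\item The protocol of \cite{ssn} is not scale-free, with or without uniform
  rank. Suppose the disturbance can steer the output (Assumption~\ref{a2}) and
  the basic bi-components of the graph are single nodes. Then, from every
  initial condition, the worst-case level is at least $\kappa\sqrt d$, with
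  $\kappa$ given by \eqref{kappa}. For relative degree one this is exact. With
  $N$ agents, unit weights and in-degrees at most two, $\kappa$ can exceed
  $2^{N-3}$. For single integrators on any connected undirected graph with
  $N\ge2$, the worst case over initial conditions and disturbances is exactly
  $N\sqrt d$.
\item Even a choice of $d$ that depends on the graph cannot rescue the
  conjecture. For an agent with infinite zeros of orders $1$ and $5$, and for
  all design parameters, some bounded disturbance produces an unbounded
  disagreement on the directed path with six nodes.
\item After a change in one adaptation law, which needs no additional
  communication, the conjectured conclusion holds on every graph for all
  observable, right-invertible, minimum-phase agents. This also restores the
  solvability statement of \cite[Theorem~3]{ssn}, without a precompensator.
\end{enumerate}

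Our Lyapunov functions are those of \cite{state,ssn}. Uniform rank is used in
\cite{ssn} to pass from energy estimates to pointwise estimates. We use instead
the fact that the peak gain of a linear system of order $\nu$ is at most $2\nu$
times its $H_\infty$ norm \cite{boyd,glover}. This factor does not depend on
the time scales in the system. The lower bounds below concern the protocols
just described, not all possible protocols. The noncollaborative design of
\cite{ssn} is not affected by them.

\subsection*{Preliminaries on graph theory}

We write $\|\cdot\|$ for Euclidean and spectral norms, $\one$ for the vector of
ones, $\one_i$ for the $i$th coordinate vector, and $Y^+$ for a right inverse
of $Y$. The letter $c$ denotes positive constants that may change from line to
line.

A graph on $N$ nodes has weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$
\emph{listens} to agent $j$ if $a_{ij}>0$. The Laplacian $L=[\ell_{ij}]$ has
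$\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. Throughout,
\[
  M=[m_{ij}]=I+L .
\]
A \emph{basic bi-component} is a strongly connected component whose nodes
listen to no node outside it. A principal submatrix $L_{UU}$ is a nonsingular
M-matrix if and only if $U$ contains no basic bi-component. If $K$ is a
nonsingular M-matrix, then $K^{-1}$ has nonnegative entries, these entries do
not increase when the diagonal of $K$ increases, and $HK+K\T H>0$ for some
diagonal $H>0$ \cite[Chapter~6]{berman}. In particular, $M^{-1}$ is nonnegative
with row sums one.

A \emph{leader graph} is a graph whose basic bi-components are single nodes,
called leaders, and which has at least one other node. The other nodes are
called followers. Let $L_0$ be the submatrix of $L$ on the followers and let
$G=L_0^{-1}$. We define
\begin{equation}\label{kappa}
  \kappa_i=\frac{1+\sum_jG_{ij}}{1+G_{ii}},\qquad
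  \kappa=\max\Bigl\{2,\ \max_i\kappa_i\Bigr\}.
\end{equation}
Here $\sum_jG_{ij}$ is the mean time that the random walk with rates $a_{kl}$
needs to reach a leader from $i$. If $(L_0+\one_i\one_i\T)b=\one-\one_i$, then
multiplication by $G$ gives $(1+G_{ii})b_i=\sum_{j\ne i}G_{ij}$. Hence
\begin{equation}\label{kappa2}
  \one_i\T(L_0+\one_i\one_i\T)^{-1}(\one-\one_i)=\kappa_i-1 .
\end{equation}

\section{Problem formulation}

The agents and their measurements are
\begin{equation}\label{agent}
  \dot x_i=Ax_i+Bu_i+Ew_i,\qquad y_i=Cx_i,\qquad
  \zeta_i=\sum_j\ell_{ij}y_j,\qquad i=1,\dots,N,
\end{equation}
where the disturbances $w_i$ are measurable and bounded. Each agent also
receives $\tilde\zeta_i=\sum_j\ell_{ij}\hat x_j$, where $\hat x_j$ is the
observer state of agent $j$. The following assumption, which is the condition
on the agents in \cite[Assumption~2]{ssn}, is in force throughout.

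\begin{assumption}\label{a1}
The pair $(C,A)$ is observable, and $(A,B,C)$ is stabilizable, right-invertible
and minimum-phase, that is,
\begin{equation}\label{rank}
  \begin{pmatrix}sI-A&-B\\ C&0\end{pmatrix}
  \text{ has full row rank whenever }\operatorname{Re}s\ge0 .
\end{equation}
\end{assumption}

The collaborative protocol of \cite{ssn} is the following.

\begin{tcolorbox}[breakable,colback=white]
Choose $\eta>0$ and $Q>0$ with
\begin{equation}\label{areQ}
  AQ+QA\T-QC\T CQ+\eta Q=0 .
\end{equation}
Choose $\eps>0$ such that \eqref{rank} holds for $(A+\eps I,B,C)$. For
$\alpha>0$ let $P_\alpha>0$ solve
\begin{equation}\label{areP}
  A\T P_\alpha+P_\alpha A-\alpha P_\alpha BB\T P_\alpha
  +2\eps P_\alpha+C\T C=0,
\end{equation}
and put $X_\alpha=\alpha P_\alpha$. Choose $d\in(0,1]$. Let $\psi(y)=\|y\|^2$
if $\|y\|^2\ge d$, and $\psi(y)=0$ otherwise. With
$\tilde e_i=C\tilde\zeta_i-\zeta_i$ and $z_i=\hat x_i+\tilde\zeta_i$, the
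protocol is
\begin{gather}
  \dot{\hat x}_i=A\hat x_i+Bu_i-\rho_iQC\T\tilde e_i,\qquad
  \dot\rho_i=\psi(\tilde e_i),\qquad
  u_i=-B\T X_{\alpha_i}z_i,\label{prot}\\
  \dot\alpha_i=\min\{1,\psi(C\tilde\zeta_i)\}.\label{old}
\end{gather}
\end{tcolorbox}

Initial conditions are arbitrary, subject to $\rho_i(0)\ge0$ and
$\alpha_i(0)>0$. As usual for discontinuous equations, we let $\psi(y)$ take
any value in $[0,d]$ when $\|y\|^2=d$. Solutions then exist locally, and they
are global by Lemma~\ref{obs} in the appendix. All our results hold for every
admissible choice of $\eta,Q,\eps,d$.

\begin{definition}
The \emph{level} of a solution is
$\Lambda=\limsup_{t\to\infty}\max_i\|\zeta_i(t)\|$. The MAS achieves
\emph{$\delta$-level coherent output synchronization} if, for every bounded
disturbance and every solution, eventually $\|\zeta_i(t)\|\le\delta$ and
$\|C\tilde\zeta_i(t)\|\le\delta$ for all $i$.
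\end{definition}

\begin{conjecture}[\cite{ssn}]
If $4d<\delta^2$, then \eqref{prot}--\eqref{old} achieves $\delta$-level
coherent output synchronization on every graph, whether or not $(A,B,C)$ has
uniform rank.
\end{conjecture}

The closed loop is a cascade. The errors $e_i=\hat x_i-x_i$ satisfy
\begin{equation}\label{edyn}
  \dot e_i=Ae_i-\rho_iQC\T\tilde e_i-Ew_i,\qquad \tilde e=(L\otimes C)e,
\end{equation}
which does not involve the gains $\alpha_i$. The vector
$z=(M\otimes I)\hat x$ satisfies
\begin{equation}\label{zdyn}
  \dot z_i=Az_i+B\sum_jm_{ij}u_j+v_i,\qquad
  v_i=-\sum_jm_{ij}\rho_jQC\T\tilde e_j .
\end{equation}
We use the following consequence of the dead zone several times.
\begin{itemize}
\item[(DZ)] If $y$ is uniformly continuous and
  $\int_0^\infty\min\{1,\psi(y)\}\,dt<\infty$, then
  $\limsup_{t\to\infty}\|y(t)\|\le\sqrt d$.
\end{itemize}
Otherwise the integrand would be at least $d$ on infinitely many disjoint
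intervals of a fixed length.

\begin{remark}
The proof of \cite[Theorem~2]{ssn} uses an equation of the form \eqref{zdyn}
for $\tilde\zeta$ in place of $z$. This amounts to commuting $L\otimes I$ with
the block diagonal matrix of feedback gains, which is not valid when the
$\alpha_i$ differ. The feedback of agent $i$ acts on $z_i$, whereas its
adaptation responds to $\tilde\zeta_i$. Our counterexamples keep the first
signal small and the second large.
\end{remark}

\section{Coherence level of the original protocol}

Neither the protocol nor the conjecture involves $E$. For the lower bounds we
need a disturbance that can steer the output.

\begin{assumption}\label{a2}
$CE$ has full row rank, and \eqref{rank} holds with $E$ in place of $B$.
\end{assumption}

This holds for every agent model when $E=I$. It also holds for $E=B$ when $CB$
has full row rank. We have the following three theorems.

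\begin{theorem}\label{lower}
Let Assumptions~\ref{a1} and \ref{a2} hold, and apply
\eqref{prot}--\eqref{old} on a leader graph. For every initial condition, the
supremum of $\Lambda$ over bounded disturbances and the resulting solutions is
at least $\kappa\sqrt d$.
\end{theorem}

\begin{theorem}\label{upper}
Let Assumption~\ref{a1} hold, let $CB$ have full row rank, and apply
\eqref{prot}--\eqref{old}. For every $E$ and every bounded disturbance, all
solutions satisfy $\Lambda\le\kappa\sqrt d$ on a leader graph, and
$\Lambda\le N\sqrt d$ on a connected undirected graph with $N\ge2$.
\end{theorem}

For the third theorem, consider the agent with state
$(x^{[0]},\dots,x^{[5]})$, with $E=I_6$, and with $(A,B,C)$ given by
\begin{equation}\label{bad}
  \dot x^{[0]}=x^{[5]}+u^{[1]},\quad
  \dot x^{[k]}=x^{[k+1]}\ \ (1\le k\le4),\quad
  \dot x^{[5]}=u^{[2]},\quad y=(x^{[0]},x^{[1]})\T .
\end{equation}
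It is minimal, with transfer matrix
$\left(\begin{smallmatrix}s^{-1}&s^{-2}\\0&s^{-5}\end{smallmatrix}\right)$. It
has no finite zeros, and its infinite zeros have orders $1$ and $5$. So it
satisfies both assumptions and does not have uniform rank.

\begin{theorem}\label{infinite}
Apply \eqref{prot}--\eqref{old} to six agents \eqref{bad} on the directed path
with weights $a_{j,j-1}=1$, $2\le j\le6$. For every initial condition there are
a bounded disturbance and a solution with
$\limsup_{t\to\infty}\|\zeta_6(t)\|=\infty$.
\end{theorem}

The proofs use the estimates in the appendix and the next two lemmas. The first
shows that the disturbance can prescribe $\tilde e$.

\begin{lemma}\label{realize}
Let Assumption~\ref{a2} hold, and fix a leader graph and an initial condition.
Let $\tilde e^*$ be bounded and Lipschitz on $[0,\infty)$ and vanish at the
leaders. Suppose that $\tilde e^*(0)=\tilde e(0)$, and that
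$\|\tilde e_j^*(t)\|<\sqrt d$ for all $j$ and all large $t$. Then for some
bounded disturbance, \eqref{edyn} has a solution with $\tilde e=\tilde e^*$ and
$\rho_j(t)=\rho_j(0)+\int_0^t\psi(\tilde e_j^*)$.
\end{lemma}

\begin{proof}
The stated gains are bounded. Insert them and $\tilde e^*$ in the right-hand
side of \eqref{edyn}, take $w_j=0$ at the leaders, and put
$\xi=(L\otimes I)e$. At a follower,
\[
  \dot\xi_j=A\xi_j+\beta_j+E\omega_j,\qquad
  \beta_j=-\sum_k\ell_{jk}\rho_kQC\T\tilde e_k^*,\qquad
  \omega_j=-\sum_k\ell_{jk}w_k .
\]
The $\beta_j$ are bounded. The $\omega_j$ can be chosen freely because $L_0$ is
invertible. By Lemma~\ref{normal} there is an $F$ such that $A+EF$ is Hurwitz
and $C(A+EF)=-C$. Take
\[
  \omega_j=F\xi_j+(CE)^+\bigl(\dot{\tilde e}_j^*+\tilde e_j^*-C\beta_j\bigr).
\]
Then $\xi_j$ and $\omega_j$ are bounded. The difference $C\xi_j-\tilde e_j^*$
starts at zero and satisfies $\dot y=-y$, so it vanishes.
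\end{proof}

The second lemma allows a general signal in the adaptation law. The law
\eqref{old} is the case $\Gamma=L$.

\begin{lemma}\label{burst}
Let Assumption~\ref{a2} hold, and fix a leader graph and an initial condition.
Apply \eqref{prot} with
$\dot\alpha_j=\min\{1,\psi(\sum_k\Gamma_{jk}C\hat x_k)\}$, where
$\Gamma\in\R^{N\times N}$. Let $b\in\R^N$ vanish at the leaders, and suppose
\begin{equation}\label{hidden}
  |(\Gamma b)_j|<\sqrt d\qquad\text{for all }j\in J:=\{j:(Mb)_j\ne0\}.
\end{equation}
If $b_i\ne0$, then the supremum of $\Lambda$ over bounded disturbances and
solutions is at least $|(Lb)_i|+\sqrt d$.
\end{lemma}

\begin{proof}
Let $q$ be a unit eigenvector of $CQC\T>0$ with eigenvalue $\lambda$. Put
$g=QC\T q/\lambda$, so that $Cg=q$. Fix $\theta\in(0,1)$. Take a smooth
$\chi:\R\to[0,1]$ with compact support in $(0,1)$, for which there are points
$s_\pm$ with
\[
  \chi(s_\pm)\ge\theta,\qquad \chi'(s_\pm)=\pm\|\chi'\|_\infty .
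\]
A symmetric tent with rounded corners will do. Let $\tau\in(0,1/4)$ be small.
The constants $c$ below do not depend on $\tau$. We prescribe $\tilde e$ in
three phases, and Lemma~\ref{realize} then supplies the disturbance.

\emph{Phase 1.} Bring $\tilde e$ linearly to zero on $[0,1]$ and keep it there.
By \eqref{zdyn} and Lemma~\ref{net}(a), $\hat x\to0$. Hence all gains are
eventually constant. Let $\bar\alpha$ be one plus the largest final value of
the $\alpha_j$. Choose $T_1\ge1$ such that the gains have stopped and
$\|\hat x(T_1)\|\le\tau$.

\emph{Phase 2.} For each $j$ with $b_j\ne0$ we raise $\rho_j$ to
\[
  \rho_j^*=\frac{|b_j|\,\|\chi'\|_\infty}{\tau\lambda\theta\sqrt d},
\]
which exceeds $\rho_j(T_1)$ for small $\tau$. The pulse
$\tilde e_j=R\chi((t-T_1)/s_j)q$ raises $\rho_j$ by
$s_j\int_0^1\psi(R\chi q)$. Choose $s_j$ so that $\rho_j$ ends at $\rho_j^*$.
For fixed $\tau$ and $R\to\infty$ we have $s_j=O(R^{-2})$, and so
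$\int\rho_j\|\tilde e_j\|=O(R^{-1})$. Put $T=T_1+1$. On $[T_1,T]$ all
$\alpha_j$ are at most $\bar\alpha$. For large $R$, Gronwall's inequality
therefore gives $\|\hat x(T)\|\le c\tau$.

\emph{Phase 3.} For $t\ge T$ put
$\chi_\tau(t)=\sum_{k\ge0}\chi((t-T-k)/\tau)$ and
\[
  \tilde e_j=-\frac{b_j\dot\chi_\tau}{\lambda\rho_j^*}\,q
  \quad\text{if }b_j\ne0,\qquad \tilde e_j=0\quad\text{otherwise}.
\]
Then $\|\tilde e_j\|\le\theta\sqrt d$, so the $\rho_j$ stay constant, and
$-\rho_jQC\T\tilde e_j=b_j\dot\chi_\tau g$. Let $z_j^*=\chi_\tau(Mb)_jg$. The
deviation $\bar z=z-z^*$ solves system \eqref{gen} of Lemma~\ref{net} with
inputs
\[
  v_j=Az_j^*,\qquad f_j=-\sum_km_{jk}B\T X_{\alpha_k}z_k^* .
\]
Since $z_j^*=0$ for $j\notin J$, the quantity $D$ in that lemma involves only
the gains of agents in $J$. As long as these are at most $\bar\alpha+1$, we
have $D\le c\chi_\tau^2$, \emph{however large the other gains become}. With
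$\bar V=\sum_j\bar z_j\T X_{\alpha_j}\bar z_j$, Lemma~\ref{net}(a) gives
\begin{equation}\label{dev}
  \|\bar z(t)\|^2+\bar V(t)\le ce^{-\eps(t-t_1)/2}\bar V(t_1)+c\tau,
  \qquad t\ge t_1\ge T .
\end{equation}
As $\bar V(T)\le c\tau^2$, it follows that
\begin{equation}\label{dev2}
  \|\hat x(t)-\chi_\tau(t)\,b\otimes g\|\le c\sqrt\tau .
\end{equation}
For small $\tau$, \eqref{hidden} and \eqref{dev2} place every agent of $J$
strictly inside its dead zone. Their gains therefore never move, and
\eqref{dev}--\eqref{dev2} hold for all $t\ge T$. Finally,
\[
  \zeta_i=C\tilde\zeta_i-\tilde e_i
  =\Bigl((Lb)_i\chi_\tau+\theta\sqrt d\,\operatorname{sgn}(b_i)
  \frac{\tau\dot\chi_\tau}{\|\chi'\|_\infty}\Bigr)q+O(\sqrt\tau).
\]
At one of the two times $T+k+\tau s_\pm$, the absolute values of the two terms
in parentheses add. Thus $\Lambda\ge\theta(|(Lb)_i|+\sqrt d)-c\sqrt\tau$. Let
$\tau\to0$ and then $\theta\to1$.
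\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $0<r<\sqrt d$, and let $i$ be a follower with $\kappa_i>1$. Put
$b=r(L_0+\one_i\one_i\T)^{-1}(\one-\one_i)$ on the followers and $b=0$ on the
leaders. Then $(Lb)_j=r$ at the followers $j\ne i$, while $(Mb)_j=0$ at $i$ and
at the leaders. So \eqref{hidden} holds with $\Gamma=L$. By \eqref{kappa2},
$-(Lb)_i=b_i=r(\kappa_i-1)$. Lemma~\ref{burst} and $r\to\sqrt d$ give the bound
$\kappa_i\sqrt d$. The choice $b=rG\one$ gives the bound $2\sqrt d$ in the same
way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Apply Lemma~\ref{normal} to $(A+\eps I,B,C)$. From any $x\in\ker C$, the
resulting feedback keeps the output at zero with input energy at most
$c\|x\|^2$. By \eqref{cost}, $x\T X_\alpha x\le c\|x\|^2$ on $\ker C$,
uniformly in $\alpha$.

By Lemma~\ref{obs}, the $v_i$ in \eqref{zdyn} are bounded. Write
$v_i=Bf_i+v_i^0$ with $f_i=(CB)^+Cv_i$, so that $v_i^0\in\ker C$. For this
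splitting, $D$ in Lemma~\ref{net} is bounded. Hence $z$, $u$,
$\dot{\hat x}$ and all $\alpha_i\|Cz_i\|^2$ are bounded.

Let $U$ be the set of agents with $\alpha_i\to\infty$. For $j\notin U$, (DZ)
gives $\limsup\|C\tilde\zeta_j\|\le\sqrt d$, and Lemma~\ref{obs} then gives
$\limsup\|\zeta_j\|\le2\sqrt d$. For $i\in U$ we have $Cz_i\to0$.

Fix $i\in U$. In the undirected case put $K=L$. For a leader graph put $K=L_0$
and restrict all vectors to the followers. This changes only terms that tend to
zero, since the leaders are not in $U$ and their observer states tend to zero
by Lemma~\ref{net}(a). Let $I_U$ be the diagonal indicator matrix of $U$. The
components of $((K+I_U)\otimes C)\hat x$ tend to zero on $U$, and their norms
have upper limit at most $\sqrt d$ off $U$. Entrywise,
$0\le(K+I_U)^{-1}\le(K+\one_i\one_i\T)^{-1}$. Therefore
\[
  \limsup\|C\hat x_i\|\le
  \sqrt d\;\one_i\T(K+\one_i\one_i\T)^{-1}(\one-\one_i).
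\]
For a leader graph the right-hand side is $(\kappa_i-1)\sqrt d$, by
\eqref{kappa2}. For an undirected graph it is $(N-1)\sqrt d$, because
$\one\T(L+\one_i\one_i\T)=\one_i\T$. The theorem follows from
$\zeta_i=Cz_i-C\hat x_i-\tilde e_i$ and Lemma~\ref{obs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{infinite}]
We first drive $\alpha_5$ to infinity while $\alpha_6$ rests. A small kick then
causes a large motion in the slow channel of agent~5, and the feedback of
agent~6 transfers this motion to its fast output.

\emph{Step 1: the feedback couples the channels.} Index the entries of
$X=X_\alpha$ from $0$ to $5$. We claim that $X_{05}\ne0$ for every $\alpha>0$.
Suppose $X_{05}=0$ and put $\beta=X_{00}-2\eps$. Row $0$ of \eqref{areP},
multiplied by $\alpha$, reads
\[
  \beta X_{00}=\alpha,\qquad \beta X_{01}=0,\qquad
  \beta X_{0k}=X_{0,k-1}\ \ (2\le k\le4),\qquad X_{04}+X_{00}=0 .
\]
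The first equation gives $\beta\ne0$. The others then give
$X_{01}=\dots=X_{04}=X_{00}=0$, which contradicts the first.

\emph{Step 2: the background disturbance.} Use the construction in the proof of
Lemma~\ref{burst} with $\theta=0.95$, $r=0.8\sqrt d$ and
\[
  b=r\,(0,1,2,3,\tfrac32,\tfrac34)\T,\qquad
  Lb=r\,(0,1,1,1,-\tfrac32,-\tfrac34)\T .
\]
Here $J=\{2,3,4\}$, and \eqref{hidden} holds. Fix $\tau$ so small that
\eqref{dev}, for any value of $\bar V(t_1)$, implies
\begin{equation}\label{back}
  \|C\tilde\zeta_j(t)-(Lb)_j\chi_\tau(t)q\|\le0.1\sqrt d
  \qquad\text{for all $j$ and all large }t .
\end{equation}
Then eventually $\|C\tilde\zeta_6\|\le0.7\sqrt d$, while
$\|C\tilde\zeta_5\|>\sqrt d$ whenever $\chi_\tau>11/12$. The latter occurs for
a fixed positive fraction of each period. Hence
\begin{equation}\label{regime}
  \alpha_5\to\infty,\qquad
  \alpha_6\text{ is eventually a constant }\alpha^*,\qquad
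  \bar V\text{ is bounded}.
\end{equation}

\emph{Step 3: kicks.} Put $g_1=QC\T(CQC\T)^{-1}(0,1)\T$, so that
$Cg_1=(0,1)\T$. Let $\mu\in(0,1/4)$, and let $t_0=T+k+\frac12$ for a large
integer $k$. A \emph{kick} adds
$-\mu\chi((t-t_0)/\mu)(\rho_5^*CQC\T)^{-1}(0,1)\T$ to $\tilde e_5$. For small
$\mu$ we still have $\|\tilde e_5\|<\sqrt d$, so the kick adds
\[
  \pi(t)=\mu\,\chi(s)\,g_1,\qquad s=(t-t_0)/\mu,
\]
to $\dot{\hat x}_5$. Its Lipschitz constant does not depend on $\mu$. By
Lemma~\ref{realize}, any sequence of disjoint small kicks is produced, together
with the background, by one bounded disturbance.

Kicks do not affect agents 1 to 4. After finitely many kicks, \eqref{dev}
therefore holds again with the same $c$, for $t_1$ beyond the last kick. So do
\eqref{back} and \eqref{regime}, possibly with a new $\alpha^*$. It suffices to
show that in this situation one further, arbitrarily late, kick makes
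$\|\zeta_6\|$ exceed any given number. The theorem then follows by induction.

Below, $O(\cdot)$ is uniform on $[t_0,t_0+\mu]$, with constants independent of
$\mu$ and $t_0$. On this interval $\chi_\tau=0$, so $\bar z=z$. Regard the
actual gains as given functions of time. The equation for $\hat x$ is then
linear, and $\hat x$ is the free response from $\hat x(t_0)$ plus the response
to the kick. The free response is $O(1)$ by \eqref{regime} and
Lemma~\ref{net}(a). The responses $\xi$ and $\phi$ of agents 5 and 6 to the
kick start at zero and satisfy
\begin{equation}\label{kick}
  \dot\xi=(A-2BB\T X_{\alpha_5})\xi+\pi,\qquad
  \dot\phi=(A-2BB\T X_{\alpha_6})\phi+BB\T X_{\alpha_6}\xi .
\end{equation}

\emph{Step 4: the response of agent 5.} Fix $\mu$ and let $t_0\to\infty$, so
that $a=\alpha_5(t_0)\to\infty$. Let $\bar\xi$ solve the first equation of
\eqref{kick} with the gain frozen at $a$. Its $l$th derivative is the response
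to $\pi^{(l)}$ from the zero state. Lemma~\ref{net}(b), with the $1\times1$
matrix $M=2$, and \eqref{cheap} give
\[
  \|C\bar\xi^{(l)}\|^2\le c\,\|P_a\|\,\|\pi^{(l)}\|_\infty^2\to0,
  \qquad 0\le l\le4 .
\]
Moreover $\bar\xi^{[k+1]}=\dot{\bar\xi}^{[k]}-\pi^{[k]}$ for $1\le k\le4$. As a
function of $s$, $\bar\xi$ therefore converges uniformly to the $\xi_\infty$
defined by
\[
  \xi_\infty^{[0]}=\xi_\infty^{[1]}=0,\qquad
  \xi_\infty^{[k+1]}=\dot\xi_\infty^{[k]}-\pi^{[k]}\quad(1\le k\le4).
\]
The difference $\xi-\bar\xi$ solves \eqref{gen} with $v=0$ and
$f=-2B\T(X_{\alpha_5}-X_a)\bar\xi$. By \eqref{mono},
$\|f\|\le c\|P_a\|\,\|\bar\xi\|\to0$. So $\xi-\bar\xi\to0$ uniformly, by
Lemma~\ref{net}(a). Since $\pi^{[1]}=\mu\chi(s)$, for all sufficiently large
$t_0$, depending on $\mu$, we obtain
\[
  \xi=-\mu^{-2}\chi'''(s)\one_5+O(\mu^{-1}),\qquad \|C\xi\|\le1 .
\]

\emph{Step 5: the response of agent 6.} Since $\dot\alpha_6\le1$, \eqref{mono}
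gives $X_{\alpha_6}=X_{\alpha^*}+O(\mu)$. As $\int\|\xi\|=O(\mu^{-1})$,
Gronwall's inequality gives $\phi=O(\mu^{-1})$. Integrating the second equation
of \eqref{kick} now yields
\[
  \phi=-\mu^{-1}\chi''(s)\,BB\T X_{\alpha^*}\one_5+O(1).
\]
Hence the first component of $\zeta_6=C(\hat x_6-\hat x_5)-\tilde e_6$ equals
\[
  -\mu^{-1}\chi''(s)\,(X_{\alpha^*})_{05}+O(1).
\]
By Step~1, its maximum modulus tends to infinity as $\mu\to0$.
\end{proof}

\begin{remark}
For agents not covered by Theorems~\ref{upper} and \ref{infinite}, we do not
determine whether the bound of Theorem~\ref{lower} is exact. In particular, we
do not claim that uniform rank makes the level of the original protocol finite.
\end{remark}

\section{Modified collaborative protocol design}

We let each agent adapt on the signal that its feedback regulates.

\begin{tcolorbox}[colback=white]
Keep \eqref{areQ}--\eqref{prot}. Choose $\sigma>0$ and replace \eqref{old} by
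\begin{equation}\label{new}
  \dot\alpha_i=\min\bigl\{1,\
  \psi\bigl(\sigma C(\hat x_i+\tilde\zeta_i)\bigr)\bigr\}.
\end{equation}
\end{tcolorbox}

\begin{theorem}\label{repair}
Let Assumption~\ref{a1} hold, and apply \eqref{prot} and \eqref{new}. For every
$E$, every graph, every bounded disturbance and every solution, the signals
$\rho_i,\alpha_i,\hat x_i,u_i$ and $\sum_j\ell_{ij}x_j$ are bounded, and
\[
  \limsup_{t\to\infty}\|C\tilde\zeta_i(t)\|\le\frac2\sigma\sqrt d,\qquad
  \Lambda\le\Bigl(1+\frac2\sigma\Bigr)\sqrt d .
\]
In particular, for $\sigma=2$ and $4d<\delta^2$, the MAS achieves
$\delta$-level coherent output synchronization on every graph, with or without
uniform rank. If Assumption~\ref{a2} also holds, then no constant smaller than
$1+2/\sigma$ is valid for all graphs with three nodes.
\end{theorem}

\begin{proof}
By Lemma~\ref{obs}, the $\rho_i$ and the inputs $v_i$ in \eqref{zdyn} are
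bounded. Let $a(t)=\max_i\alpha_i(t)$. Since $X_\alpha$ is nondecreasing,
$\sup_{[0,t]}D\le c\,a(t)\|P_{a(t)}\|$ in Lemma~\ref{net}. For $t\ge1$, part
(b) of that lemma shows that every agent with $\alpha_i(t)\ge a(t)/2$ satisfies
\[
  \|Cz_i(t)\|^2\le c\Bigl(\frac1{a(t)}+\|P_{a(t)}\|\Bigr).
\]
Suppose $a\to\infty$. By \eqref{cheap} the right-hand side tends to zero. From
some time on, all such agents are strictly inside the dead zone of \eqref{new}.
Then $a$ is locally constant, which is a contradiction. So the $\alpha_i$ are
bounded.

By Lemma~\ref{net}(a), $z$ is bounded, and hence so are $\hat x$, $u$ and
$\dot z$. Also $(L\otimes I)x=(L\otimes I)(\hat x-e)$ is bounded, by
Lemma~\ref{obs}. From (DZ) we get $\limsup\|Cz_i\|\le\sqrt d/\sigma$. Each
$C\hat x_i$ is a convex combination of the $Cz_j$, because $M^{-1}$ is
nonnegative with row sums one. The two bounds follow from
$C\tilde\zeta_i=Cz_i-C\hat x_i$ and $\zeta_i=C\tilde\zeta_i-\tilde e_i$.

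For optimality, take the path with $a_{21}=1/k$ and $a_{32}=k$. Let
$0<r<\sqrt d/\sigma$ and $b=M^{-1}(0,r,-r)\T$. Then \eqref{hidden} holds with
$\Gamma=\sigma M$. As $k\to\infty$, both $b_2$ and $b_3$ tend to $r$, so
$(Lb)_3=-r-b_3\to-2r$. Apply Lemma~\ref{burst} with $i=3$, and let
$r\to\sqrt d/\sigma$.
\end{proof}

\section{Examples}

\subsection{Constant disturbances on undirected graphs}

The following counterexample to \cite[Theorem~2]{ssn} can be checked by
substitution. Take $A=0$ and $B=C=E=1$, so that $Q=\eta$. Take any connected
undirected graph with $N\ge2$, a node $i$, and $0<r<\sqrt d$. Let $b$ solve
\[
  Lb=r(\one-N\one_i),\qquad b_i=(N-1)r .
\]
Since $(Lb)_j>0$ for $j\ne i$, the minimum of $b$ is at $i$. Put $\hat x=b$ and
$x=Nb/(N-1)$. Then $z_i=0$ and $\tilde e_i=r$. For $j\ne i$ we have $z_j>0$,
$\tilde\zeta_j=r$ and $\tilde e_j=-r/(N-1)$. Choose any $\alpha_j(0)>0$, and
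for all $j$ put
\[
  w_j=X_{\alpha_j(0)}z_j,\qquad \rho_j(0)=\frac{(N-1)w_j}{\eta r}\ge0 .
\]
Under \eqref{prot}--\eqref{old}, the states $x,\hat x$ and all gains other than
$\alpha_i$ remain constant. Growth of $\alpha_i$ has no effect, because
$z_i=0$. Yet $\zeta_i\equiv-Nr$. Together with Theorem~\ref{upper}, this shows
that the worst-case level is exactly $N\sqrt d$.

\subsection{Growth of $\kappa$}

On the directed path with $N\ge4$ nodes and unit weights, $G$ is the lower
triangular matrix of ones, so $\kappa=N/2$. On the three-node path with
$a_{21}=a$ and $a_{32}=1$, we have $\kappa_3=1+1/(2a)$. Thus three agents
suffice to defeat any given pair $d,\delta$.

For exponential growth, take a leader $0$ and followers $1,\dots,m+1$, so that
$N=m+2$. Each follower $k$ listens to $k-1$, and the followers $1,\dots,m-1$
also listen to $m$. All weights are one. Let $h=G\one$ and $h_0=0$. The
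equations $L_0h=\one$ give $h_m-h_{k-1}=2(h_m-h_k)+1$ for $1\le k\le m$. Hence
$h_m=2^m-1$ and $h_{m+1}=2^m$. Since $G_{m+1,m+1}=1$, we obtain
$\kappa\ge(1+2^m)/2>2^{N-3}$.

\subsection{The agent simulated in \cite{ssn}}

The collaborative simulations in \cite{ssn} use
\[
  A=\begin{pmatrix}-1&1&0\\0&-2&1\\0&0&-3\end{pmatrix},\quad
  B=\begin{pmatrix}1\\1\\1\end{pmatrix},\quad
  E=\begin{pmatrix}1\\0\\1\end{pmatrix},\quad
  C=\begin{pmatrix}1&0&1\end{pmatrix}.
\]
Here $CB=CE=2$. The zero polynomials of $(A,B,C)$ and $(A,E,C)$ are
$2s^2+9s+12$ and $2s^2+8s+9$. Theorems~\ref{lower} and \ref{upper} both apply.
So the worst-case level of the original protocol for this agent is exactly
$\kappa\sqrt d$ on every leader graph. With \eqref{new} and $\sigma=2$, it is
at most $2\sqrt d$ on every graph.

\appendix
\section*{Appendix}

We use three standard properties of \eqref{areP}. First,
\begin{equation}\label{cost}
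  x_0\T X_\alpha x_0=\min_u\int_0^\infty(\alpha\|Cx\|^2+\|u\|^2)\,dt,
  \qquad \dot x=(A+\eps I)x+Bu,\quad x(0)=x_0 .
\end{equation}
Second, by \eqref{cost}, $X_\alpha$ is nondecreasing and $P_\alpha$ is
nonincreasing in $\alpha$. Hence
\begin{equation}\label{mono}
  0\le X_\beta-X_\alpha\le(\beta-\alpha)P_\alpha,\qquad \beta\ge\alpha>0 .
\end{equation}
Third, the cheap-control cost of a stabilizable, detectable, right-invertible,
minimum-phase system tends to zero \cite{kwakernaak,francis}. Applied to
$(A+\eps I,B,C)$, this gives
\begin{equation}\label{cheap}
  P_\alpha\to0\quad\text{as }\alpha\to\infty .
\end{equation}

The next lemma is a form of the comparison of peak and $H_\infty$ gains in
\cite{boyd,glover}. We include the usual Gramian argument.

\begin{lemma}\label{peak}
Consider a time-invariant system $\dot\xi=\mathcal A\xi+\mathcal Bf$,
$y=\mathcal C\xi$, of order $\nu$. Suppose a positive definite quadratic form
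$S$ satisfies $\dot S\le\|f\|^2-\|y\|^2$ for all states and inputs. Then every
solution on $[t-1,t]$ satisfies
\[
  \|y(t)\|\le\sqrt{\nu S(\xi(t-1))}+2\nu\sup_{[t-1,t]}\|f\| .
\]
\end{lemma}

\begin{proof}
Choose coordinates with $S=\|\xi\|^2$. Taking $f=0$ gives
$\|e^{\mathcal At}\|\le1$ and
$\int_0^\infty\|\mathcal Ce^{\mathcal At}\one_k\|^2dt\le1$. From the zero state
we have $\|\xi(t)\|^2\le\int_0^t\|f\|^2$, so by duality
$\int_0^\infty\|\one_k\T e^{\mathcal At}\mathcal B\|^2dt\le1$. Apply the
Cauchy--Schwarz inequality to
\[
  \mathcal Ce^{2\mathcal At}\mathcal B=\sum_{k=1}^\nu
  (\mathcal Ce^{\mathcal At}\one_k)(\one_k\T e^{\mathcal At}\mathcal B).
\]
This gives $\int_0^\infty\|\mathcal Ce^{\mathcal At}\mathcal B\|\,dt\le2\nu$,
which bounds the forced response. Since $\|\mathcal Ce^{\mathcal At}\|$ is
nonincreasing, we also have
$\|\mathcal Ce^{\mathcal A}\|^2\le\int_0^1\|\mathcal Ce^{\mathcal At}\|^2dt\le\nu$.
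This bounds the free response.
\end{proof}

The following estimate replaces the uniform-rank analysis of \cite{ssn}. Its
constant does not depend on upper bounds for the gains or for their ratios.

\begin{lemma}\label{net}
Let $M=I+K$, where $K$ is a Laplacian or a principal submatrix of one. Let
$\alpha_i(t)\ge\underline\alpha>0$ be any absolutely continuous functions with
$0\le\dot\alpha_i\le1$. For $t\ge t_0$ consider
\begin{equation}\label{gen}
  \dot z_i=Az_i+B\sum_jm_{ij}u_j+Bf_i+v_i,\qquad u_i=-B\T X_{\alpha_i}z_i .
\end{equation}
Put $V=\sum_iz_i\T X_{\alpha_i}z_i$ and
$D=\sum_i(\|f_i\|^2+v_i\T X_{\alpha_i}v_i)$. There is a constant $c$, depending
only on $A,B,C,\eps,M,\underline\alpha$, such that:
\begin{itemize}
\item[(a)] For $t\ge t_0$,
  \[
    \|z(t)\|^2+V(t)\le ce^{-\eps(t-t_0)/2}V(t_0)
    +c\int_{t_0}^te^{-\eps(t-s)/2}D(s)\,ds .
  \]
\item[(b)] For $t\ge t_0+1$, and for all $t\ge t_0$ if $z(t_0)=0$,
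  \[
    \sum_i\bigl(\alpha_i(t)\|Cz_i(t)\|^2+\|u_i(t)\|^2\bigr)
    \le cV(t_0)+c\sup_{[t_0,t]}D .
  \]
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $K+\frac14I$ is a nonsingular M-matrix. So there is
$H=\operatorname{diag}(h_i)>0$ with $HM+M\T H\ge\frac32H$. Put
$V_H=\sum_ih_iz_i\T X_{\alpha_i}z_i$. For constant gains, \eqref{areP} gives
\begin{align}
  \dot V_H&=-2\eps V_H-u\T\bigl((HM+M\T H)\otimes I\bigr)u\notag\\
  &\qquad+\sum_ih_i\bigl(\|u_i\|^2-\alpha_i\|Cz_i\|^2-2u_i\T f_i
     +2z_i\T X_{\alpha_i}v_i\bigr)\notag\\
  &\le-\eps V_H-\sum_ih_i\bigl(\alpha_i\|Cz_i\|^2+\tfrac14\|u_i\|^2\bigr)
     +\sum_ih_i\bigl(4\|f_i\|^2+\eps^{-1}v_i\T X_{\alpha_i}v_i\bigr).
     \label{diss}
\end{align}
By \eqref{mono}, variation of the gains adds at most
$V_H\sum_i\dot\alpha_i/\alpha_i$. If $M$ has size $k$, then
\[
  \exp\int_s^t\sum_i\frac{\dot\alpha_i}{\alpha_i}
  \le\Bigl(1+\frac{t-s}{\underline\alpha}\Bigr)^k\le ce^{\eps(t-s)/2}.
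\]
Gronwall's inequality and $X_{\alpha_i}\ge X_{\underline\alpha}>0$ prove (a).

For (b), fix $t$. On $[t-1,t]$, write \eqref{gen} as a time-invariant system
with the gains frozen at $\alpha_i(t)$. This adds
\[
  \sum_jm_{ij}B\T\bigl(X_{\alpha_j(t)}-X_{\alpha_j(s)}\bigr)z_j(s)
\]
to $f_i(s)$. By \eqref{mono}, the added term has norm at most
$c\|P_{\underline\alpha}\|\,\|z(s)\|\le c\sqrt{V(s)}$. Also
$X_{\alpha_i(t)}\le(1+1/\underline\alpha)X_{\alpha_i(s)}$ on this interval.
Apply Lemma~\ref{peak} to the frozen system, with the two sums in \eqref{diss}
as the squared norms of output and input. The left-hand side of (b) is then at
most $c\sup_{[t-1,t]}(V+D)$, and (a) completes the estimate. If $z(t_0)=0$,
extend $z,f,v$ by zero and the gains by constants to $[t_0-1,t_0]$.
\end{proof}

The conclusions of the next lemma are those of \cite[Lemmas~4--6]{ssn}. We give
a shorter proof based on Lemma~\ref{peak}, so that our results do not depend on
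the proofs in \cite{ssn}. The coordinates $\hat e$ and the Lyapunov function
are taken from there.

\begin{lemma}\label{obs}
Apply \eqref{prot} with $0\le\dot\alpha_i\le1$, on any graph and with any
bounded disturbance. Every maximal solution is global. The signals $\rho_i$ and
$(L\otimes I)e$ are bounded, and
$\limsup_{t\to\infty}\|\tilde e_i(t)\|\le\sqrt d$.
\end{lemma}

\begin{proof}
Call $f$ \emph{mean-square bounded} if $\sup_t\int_t^{t+1}\|f\|^2<\infty$. A
stabilizing output injection shows the following.
\begin{itemize}
\item[(O)] If $\dot\vartheta=(I\otimes A)\vartheta+f$, and both $f$ and
  $(I\otimes C)\vartheta$ are mean-square bounded, then $\vartheta$ is bounded.
\end{itemize}
We also use $\dot\rho_j\le\|\tilde e_j\|^2\le d+\dot\rho_j$.

Let $[0,T)$ be the maximal interval, and let $U$ be the set of agents whose
$\rho_i$ is unbounded on it. Suppose $U\ne\emptyset$. If $U$ contains a basic
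bi-component, discard all other agents, since they do not influence that
component. Let $W$ be the complement of $U$ and put $K=L_{UU}$. Then either $K$
is a nonsingular M-matrix, or $W=\emptyset$ and $K$ is the Laplacian of a
strongly connected graph. In both cases there are $\gamma>0$ and
$H=\operatorname{diag}(h_i)>0$ with
\[
  HK+K\T H\ge2\gamma K\T K .
\]
In the second case, take $h>0$ with $h\T K=0$. The left-hand side is then the
Laplacian of a connected undirected graph, so it has the same kernel as $K$.

Put $\hat e=e_U+(K^{-1}L_{UW}\otimes I)e_W$, or $\hat e=e$ if $W=\emptyset$.
Then $\tilde e_U=(K\otimes C)\hat e$, and \eqref{edyn} gives
\begin{equation}\label{ehat}
  \dot{\hat e}_i=A\hat e_i-\rho_iQC\T\tilde e_i+f_i\quad(i\in U),\qquad
  \|f\|\le c(1+\|\tilde e_W\|).
\end{equation}
This induces a system with state $\xi=(K\otimes I)\hat e$ in the image of
$K\otimes I$, with input $f$ and output $\tilde e_U$. On that space define
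\[
  S=\min\Bigl\{\sum_{i\in U}\frac{h_i}{\rho_i}\hat e_i\T Q^{-1}\hat e_i:\
  (K\otimes I)\hat e=\xi\Bigr\}.
\]
For positive gains, $S$ is a positive definite quadratic form in $\xi$, and it
is nonincreasing in each $\rho_i$. For constant gains, its derivative equals
the derivative of the sum along \eqref{ehat}, started at the minimizer. By
\eqref{areQ},
\[
  \dot S\le-\eta S+\sum_i\frac{h_i}{\rho_i}\|C\hat e_i\|^2
  -2\gamma\|\tilde e_U\|^2+2\sum_i\frac{h_i}{\rho_i}\hat e_i\T Q^{-1}f_i .
\]
Let $r=\min_{i\in U}\rho_i$, which tends to infinity as $t\to T$. The first sum
is at most $(c/r)\|\tilde e_U\|^2$. This is clear when $K$ is invertible.
Otherwise the minimizer satisfies $\sum_i(h_i/\rho_i)\hat e_i=0$. The sum then
does not decrease when each $C\hat e_i$ is replaced by $C\hat e_i-C\hat e_k$ for
a fixed $k$, and these differences have norm at most $c\|\tilde e_U\|$. For
large $r$ we obtain
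\begin{equation}\label{Sdot}
  \dot S\le-\frac\eta2S-\gamma\|\tilde e_U\|^2+\frac cr\|f\|^2 .
\end{equation}
By monotonicity of $S$, this also holds for the actual gains.

If $T<\infty$, then $f\in L_2[0,T)$. By \eqref{Sdot}, $\tilde e_U\in L_2[0,T)$,
so the gains in $U$ are bounded, a contradiction. Hence $T=\infty$, and
$\tilde e_W$ and $f$ are mean-square bounded. By \eqref{Sdot}, $S\to0$ and
$\tilde e_U$ is mean-square bounded. In particular,
$\rho_i(t)-\rho_i(t-1)\le c$.

If $W\ne\emptyset$, apply (O) to
$\vartheta=((L_{WW}-L_{WU}K^{-1}L_{UW})\otimes I)e_W$. Its input is mean-square
bounded, because it involves only $w$ and the products $\rho_j\tilde e_j$ with
$j\in W$. Its output is $\tilde e_W-(L_{WU}K^{-1}\otimes I)\tilde e_U$, which
is also mean-square bounded. So this output is bounded. In all cases,
therefore, $\|f\|\le c(1+\|\tilde e_U\|)$.

Now freeze the gains at a large time $t$. On $[t-1,t]$ this adds
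$(\rho_i(t)-\rho_i(s))QC\T\tilde e_i(s)$ to $f_i(s)$, a term of norm at most
$c\|\tilde e_U(s)\|$. It does not increase $S(t-1)$. Lemma~\ref{peak} and
\eqref{Sdot} give
\[
  \|\tilde e_U(t)\|\le c\sqrt{S(t-1)}
  +\frac c{\sqrt{r(t)}}\Bigl(1+\sup_{[t-1,t]}\|\tilde e_U\|\Bigr).
\]
Eventually $c/\sqrt{r(t)}\le1/2$, so $\tilde e_U$ is bounded. The same
inequality then gives $\tilde e_U\to0$. Thus the gains in $U$ are eventually
constant, a contradiction.

So all $\rho_i$ are bounded on $[0,T)$. As $\dot\alpha_i\le1$, the remaining
equations are linear with coefficients bounded on bounded intervals, and
$T=\infty$. By (O), $(L\otimes I)e$ is bounded, and hence so is its derivative.
Now (DZ) gives the last claim.
\end{proof}

Finally, we record a standard fact about systems of relative degree one.

\begin{lemma}\label{normal}
If \eqref{rank} holds and $CB$ has full row rank, then there is an $F$ such
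that $A+BF$ is Hurwitz and $C(A+BF)=-C$.
\end{lemma}

\begin{proof}
Put $F_0=-(CB)^+(CA+C)$, $A_0=A+BF_0$ and $\Pi=I-(CB)^+CB$. Then $CA_0=-C$ and
$CB\Pi=0$. We claim that $(A_0,B\Pi)$, restricted to $\ker C$, is stabilizable.
Otherwise there are $s$ with $\operatorname{Re}s\ge0$ and a row vector
$\omega$, nonzero on $\ker C$, such that $\omega B\Pi=0$ and $\omega(sI-A_0)$
vanishes on $\ker C$. Then $\omega_1=\omega-\omega B(CB)^+C$ is nonzero,
$\omega_1B=0$, and $\omega_1(sI-A)$ vanishes on $\ker C$. This contradicts
\eqref{rank}. Take $F=F_0+\Pi F_1$, where $F_1$ stabilizes the restriction.
\end{proof}

\end{document}
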